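\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{Iteratively Learn Diverse Strategies in Few Parallel Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative learning (ITR) builds a population of $M$ diverse policies one policy at a time. Fu et al.\ showed that it matches the rewards of population-based training (PBT) at half the diversity threshold $\delta$, and left open whether its $M$ sequential training runs can be accelerated. We answer this question when constrained single-policy problems are solved by an oracle. First, we identify a barrier. With $S$ states and a polynomially large population, keeping any constant fraction of $\delta$ takes $\widetilde\Omega(\sqrt S)$ rounds, even if polynomially many workers may impose arbitrary constraints on the state occupancy. We then develop \emph{Parallel Iterative Learning} (PITR), in which $N$ independent workers maximize Gaussian intrinsic rewards. For every kernel distance, PITR reaches diversity $(\frac12-\epsilon)\delta$ in $\tO(M/N+\sqrt S)$ rounds, and each of its policies is either near-optimal or at least as good as its PBT counterpart. For the RBF kernel on bounded $d$-dimensional states, $\tO(M/N+\sqrt d/\delta)$ rounds suffice, whatever the number of states. For the Wasserstein distance, PITR reaches $(\frac14-\epsilon)\delta$ in $\tO(M/N+\sqrt S)$ rounds and $(\frac12-\epsilon)\delta$ in $\tO(M/N+S)$ rounds. The analysis rests on a new isolation lemma for Gaussian objectives, whose Euclidean form does not depend on the dimension.
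\end{abstract}

\section{Introduction}

A reinforcement learning (RL) task often has many good solutions that behave very differently, and a user may want a large collection of them. The direct formulation, population-based training (PBT), optimizes $M$ policies jointly and requires every pair to be at distance at least $\delta$. All policies are trained at once, but they are coupled by quadratically many nonconvex constraints. Iterative learning (ITR) removes the coupling. It trains one policy at a time and keeps that policy away from a frozen archive of earlier ones.

Fu et al.~\cite{fu} gave ITR a quality guarantee: for any metric, ITR with threshold $\delta/2$ collects at least the reward of PBT with threshold $\delta$. They combined ITR with two diversity measures built on state distances, one from the RBF kernel and one from the Wasserstein distance. The remaining cost is time. Policy $i$ cannot start before policy $i-1$ has finished, so ITR takes $M$ consecutive training runs however many machines are available. Fu et al.\ name this as a limitation and pose the acceleration of ITR as an open problem.

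We study how much of this waiting is necessary. As in their guarantee, a constrained single-policy problem is one call to a solver, which we call a \emph{job}. A \emph{round} consists of $N$ jobs that run without communicating. We ask how many rounds are needed to compete with PBT.

First, we prove a lower bound of $\widetilde\Omega(\sqrt S)$ rounds for environments with $S$ states (Thm.~\ref{thm:lower}). It holds for both state distances, for any constant fraction of $\delta$, and for jobs with arbitrary constraints. It applies once $M$ is a sufficiently large power of $S$.

Next, we develop \emph{Parallel Iterative Learning} (PITR), which meets this bound (Thm.~\ref{thm:upper}). Each worker solves an ITR problem near an archived policy, with a random Gaussian function of the state as its intrinsic reward. The number of rounds is $M/N$ plus a geometric term, up to logarithmic factors. With $M$ workers, the dependence on the population size therefore falls from linear to polylogarithmic. Table~\ref{tab:results} lists the consequences.

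The main tool is an isolation lemma (Lemma~\ref{lem:isolation}). The near-maximizers of a Gaussian objective can be far apart. We show that they nevertheless agree on any fixed family of linear tests, with a margin that deteriorates only with the square root of the logarithm of the number of tests.

\begin{table}[t]
\centering\small
\caption{Rounds needed to compete with the rewards of PBT at threshold $\delta$, using $N$ workers. $\tO$ hides powers of $1/\epsilon$ and of logarithms. The RBF bound has no hidden dependence on $S$.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
method & diversity measure & diversity & rounds\\
\midrule
ITR \cite{fu} & any metric & $\delta/2$ & $M$\\
PITR & any kernel & $(1/2-\epsilon)\delta$ & $\tO(M/N+\sqrt S)$\\
PITR & RBF kernel, states in $\R^d$ & $(1/2-\epsilon)\delta$ & $\tO(M/N+\sqrt d/\delta)$\\
PITR & Wasserstein & $(1/4-\epsilon)\delta$ & $\tO(M/N+\sqrt S)$\\
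PITR & Wasserstein & $(1/2-\epsilon)\delta$ & $\tO(M/N+S)$\\
\midrule
any method (Thm.~\ref{thm:lower}) & RBF kernel or Wasserstein & $\Omega(\delta)$ & $\widetilde\Omega(\sqrt S)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Diversity in RL.}
Diverse policies have been trained jointly~\cite{dvd,domino} and iteratively~\cite{dipg,zahavy,rspo,fu}. Reward randomization~\cite{tang} trains policies on independently perturbed rewards. PITR borrows this idea and adds constraints that force later workers into unexplored behavior. The closest result is Theorem~4.1 of~\cite{fu}, whose pigeonhole argument we reuse. We know of no earlier method that obtains a guarantee of that kind from a number of rounds polylogarithmic in $M$, and of no earlier lower bound on the rounds.

\textbf{Dispersion.}
The factor $1/2$ goes back to farthest-first traversal~\cite{gonzalez,ravi}. Oracle-based versions produce diverse solutions of combinatorial problems sequentially, mainly for the sum of distances~\cite{gao,hanaka}. On an explicit ground set, greedy methods can be parallelized by sampling and pruning~\cite{kumar}, and our acceptance step follows that pattern. Its usual analysis needs uniform samples and pays for the logarithm of the size of the ground set. For a discretized $n$-dimensional policy space, that logarithm is of order $n$. We use optimization in place of uniform sampling and obtain $\sqrt n$.

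\textbf{Parallel Oracle Complexity.}
Rounds of parallel queries have been studied for search~\cite{kuw} and for convex optimization~\cite{nemirovski,bubeck}. Our lower bound uses Nemirovski's device of hidden random vectors with staggered offsets. Here a single query can search an arbitrary set, and its answer can mix all the hidden vectors, so a different argument is needed to show that they are revealed one at a time.

\textbf{Isolation and Anti-Concentration.}
Random weights isolate an optimum of a set system~\cite{mvv}. Our proof uses an injective shift of the weights, as in Ta-Shma's proof of that lemma~\cite{tashma} and in the contact-set argument behind the Alexandrov--Bakelman--Pucci estimate. Anti-concentration is known for Gaussian maxima~\cite{nazarov} and for differences of maxima~\cite{belloni}, and Ota~\cite{ota} bounds the diameter of the set of near-maximizers. Making that whole diameter small can require a margin of order $1/\sqrt n$, as the unit ball shows. We avoid this loss by controlling only the directions that the archive uses.

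\section{Preliminary}\label{sec:prelim}

\textbf{Notation:}
We consider an episodic decision process with a finite state space $\gS$ of size $S\ge2$, action space $\gA$ and horizon $H$. A policy $\pi$ has return $J(\pi)\in[0,1]$ and state occupancy $q_\pi(s)=\frac1H\sum_{h=1}^H\Pr_\pi(s_h=s)$. Let $J^\star=\sup_\pi J(\pi)$. Two policies can be mixed by choosing one at random at the start of an episode. Both $J$ and $q_\pi$ are affine under mixing.

We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. For a nonempty bounded set $F\subset\R^n$, let
\[
h_F(g)=\sup_{x\in F}\ip gx,\qquad w(F)=\E\,h_F(g),
\]
and put $w(\emptyset)=0$. The Gaussian width $w$ is nonnegative, monotone, and unchanged by translations and by taking convex hulls. A set of $L$ vectors of length at most $r$ has width at most $r\sqrt{2\ln L}$~\cite{vershynin}.

\textbf{Diversity Measures:}
We consider measures of the form
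\begin{equation}\label{eq:measure}
D(\pi,\pi')=\|x(\pi)-x(\pi')\|,\qquad x(\pi)=\E_{s\sim q_\pi}\phi(s),
\end{equation}
for a feature map $\phi:\gS\to\R^n$ and a norm $\|\cdot\|$. Coordinates are chosen so that $\|x\|\le|x|$ for all $x$. The dual norm then satisfies $|u|\le\|u\|_*$. Kernel and Wasserstein distances both have this form (Sec.~\ref{sec:method}). Let $K$ be the set of all $x(\pi)$, let $\B(z,\rho)$ be the closed ball of $\|\cdot\|$, and let $R\ge\delta$ be a known bound on the diameter of $K$.

Two parameters describe the geometry. The \emph{local width} is
\[
\omega=\max\Big\{1,\ \sup_{z\in K,\ \rho\ge\delta/2}\frac{w(K\cap\B(z,2\rho))}{\rho}\Big\}.
\]
A \emph{convexity constant} is a number $\beta\ge1$ for which some convex $\psi:\R^n\to\R$ satisfies
\begin{equation}\label{eq:beta}
0\le\psi(x)\le\tfrac\beta2\|x\|^2,\qquad
\psi(y)\ge\psi(x)+\ip p{y-x}+\tfrac12\|y-x\|^2
\end{equation}
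for all $x,y$ and $p\in\partial\psi(x)$. For the Euclidean norm, $\beta=1$ and $\omega\le2\sqrt n$.

\textbf{PBT and ITR:}
Following~\cite{fu}, PBT is the problem
\begin{equation}\label{eq:pbt}
\max_{\pi_1,\dots,\pi_M}\ \sum_{i=1}^MJ(\pi_i)\quad\text{s.t.}\quad D(\pi_i,\pi_j)\ge\delta\ \text{ for all }i\ne j,
\end{equation}
where $M\ge2$. An ITR step with archive $Y$ and threshold $\rho$ maximizes $J(\pi)$ subject to $D(\pi,\pi')\ge\rho$ for all $\pi'\in Y$. We identify archived policies with their feature vectors.

\textbf{Jobs and Rounds:}
A job specifies constraints on the pair $(q_\pi,J(\pi))$, an objective depending on that pair, and a tolerance $\xi>0$. If no policy meets the constraints, the solver says so. Otherwise it returns a policy that meets them and whose objective is within $\xi$ of the supremum, together with its occupancy and return. In a given environment, the solver may be any measurable function of the job with these properties. A round consists of $N$ jobs, chosen using only the answers from earlier rounds.

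\section{Analysis of Parallel Diversity Discovery}

\subsection{An Obstacle to Parallel Training: Broad Strategies Hide Narrow Ones}

Workers that receive the same ITR step may all return the same policy, so their jobs must differ. Random rewards alone do not solve the problem. Picture a strategy as a Euclidean ball in $\R^n$, whose center $c_i$ is a basic behavior and whose radius $r_i$ measures the freedom to vary it. Under the reward $g$, the best variant scores $\ip g{c_i}+r_i|g|$. For unit centers the first term is of order one, while $|g|\approx\sqrt n$. A strategy whose radius is larger by slightly more than $1/\sqrt n$ therefore wins for almost every worker. The next strategy appears only after the first has been excluded, and there is room for about $\sqrt n$ such layers.

\subsection{A Lower Bound for All Algorithms}

More elaborate jobs do not remove this obstacle. A \emph{feasibility job} specifies an arbitrary closed set of pairs $(q,J)$ and asks for a policy in that set. A job with closed constraints, a continuous objective of range $B$ and tolerance $\xi$ can be simulated in one round by $\lceil B/\xi\rceil+1$ feasibility jobs, one for each threshold. The next theorem depends only logarithmically on $N$, so it covers such jobs too.

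\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1]$, and let the integers $n,N,T\ge1$ and $M\ge2$ satisfy
\[
T\le c\,\alpha\sqrt{\frac n{\ln(nMN)}},\qquad T+1\le M^{\alpha^2/700}.
\]
On $\gS=\{0,1,\dots,2n\}\subset\R$, let $D$ be the Wasserstein distance or the RBF kernel distance with bandwidth $1/2$. There are $\delta>0$ and a random MDP on $\gS$ with horizon $2$ and zero rewards, equipped with a solver, such that the following holds. For every randomized algorithm that accesses the MDP through $T$ rounds of $N$ feasibility jobs and outputs $M$ policies, with probability at least $0.9$,
\begin{enumerate}
\item[(i)] Problem~\eqref{eq:pbt} is feasible, but
\item[(ii)] two of the output policies are at distance less than $\alpha\delta$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:lower}. The outputs may be any policies, including mixtures and policies that no job returned. Mixing is the reason for the condition on $M$: a few strategies already yield polynomially many separated mixtures.

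\subsection{Practical Remark}

Every policy in Thm.~\ref{thm:lower} is optimal, so the delay comes entirely from diversity. The example also suggests a remedy. When many workers find the same strategy, excluding it lowers the best score that a random reward can reach. A round with many duplicates may thus still make progress, measured by Gaussian width. The next section shows that this happens in every environment, provided that each job is kept near an archived policy.

\section{Method}\label{sec:method}

PITR starts from a policy $\pi_1$ with $J(\pi_1)\ge J^\star-\eta/2$ and grows the archive $Y$ in \emph{phases}. A phase has a return floor $\tau$ and a radius $\rho$. At its start, every archived policy is an \emph{active anchor}. In each round, every worker independently draws a uniform active anchor $z$ and a Gaussian vector $g$, and solves
\begin{equation}\label{eq:job}
\max_\pi\ \ip g{x(\pi)}\quad\text{s.t.}\quad
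J(\pi)\ge\tau,\quad \|x(\pi)-z\|\le2\rho,\quad \|x(\pi)-y\|\ge\rho\ \ \forall y\in Y.
\end{equation}
The objective is the return of the intrinsic reward $r_{\rm int}(s)=\ip g{\phi(s)}/H$. The first two constraints are convex in $(q_\pi,J(\pi))$. The others are the constraints of an ordinary ITR step.

After the round, the answers are scanned in order, with no further calls to the solver. An infeasible job deactivates its anchor. A returned policy is accepted if its distance from the current archive is at least $\theta\rho$, where $\theta<1$. The phase ends when no anchor is active.

For each floor, the radius is halved from about $R$ down to $\delta/2$. The gap $J(\pi_1)-\tau$ then grows by a factor $1/(1-\epsilon)$, and the radii are run again. When the archive has $M$ members, PITR mixes each of them with $\pi_1$, giving $\pi_1$ weight $\epsilon$, and stops. This mixing recovers the reward lost by discretizing the floors. App.~\ref{app:code} gives pseudocode.

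There are three parameter settings:
\begin{center}
\begin{tabular}{cllll}
\toprule
mode & norm & $\theta$ & $\kappa$ & guaranteed diversity\\
\midrule
A & Euclidean & $1-\epsilon$ & $2\sqrt{\ln M}$ & $(1/2-\epsilon)\delta$\\
B & any & $(1-\epsilon)/2$ & $2\sqrt{\ln M}$ & $(1/4-\epsilon)\delta$\\
C & any & $1-\epsilon$ & $\sqrt n$ & $(1/2-\epsilon)\delta$\\
\bottomrule
\end{tabular}
\end{center}
In each mode, job~\eqref{eq:job} has tolerance $\gamma\rho/2$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{\nu^3}{1024\,\beta\kappa},\qquad\nu=\frac\epsilon{24}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,\frac14)$, $\eta\in(0,1)$ and $N\ge1$, and suppose that Problem~\eqref{eq:pbt} is feasible. PITR always outputs policies $\hat\pi_1,\dots,\hat\pi_M$ such that
\begin{enumerate}
\item[(i)] $D(\hat\pi_i,\hat\pi_j)\ge(1-\epsilon)\theta\delta/2$ for all $i\ne j$;
\item[(ii)] for every feasible solution $\pi_1^\star,\dots,\pi_M^\star$ of~\eqref{eq:pbt}, sorted by decreasing return,
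\[
J(\hat\pi_i)\ge\min\{J(\pi^\star_i),\,J^\star-\eta\}\quad\text{for all }i.
\]
\end{enumerate}
The expected number of rounds is
\[
O\!\left(\frac1{\epsilon^2}\,\log\frac2\eta\,\log\frac{4R}\delta\,
\Big(\frac MN+\frac{\beta\,\omega\,\kappa\log M}{\epsilon^3}\Big)\right).
\]
\end{theorem}

\textbf{Remark:}
Up to the logarithmic factors and powers of $1/\epsilon$, the speedup over ITR is linear in $N$ until the second term takes over. In that range PITR uses $\tO(M)$ jobs in total. The reward tolerance $\eta$ enters only through its logarithm.

The proof is in App.~\ref{app:upper}. Its main ingredient is the following lemma. For a nonempty compact symmetric set $U$, define the seminorm $\|x\|_U=\max_{u\in U}\ip ux$.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $F\subseteq\B(z,2\rho)$ be nonempty. Let $U$ be a nonempty compact symmetric subset of the dual unit ball with $w(U)\le\kappa$, where $\kappa\ge1$. Let $\nu>0$ and $\gamma=\nu^3/(1024\beta\kappa)$. With probability at least $1/2$ over $g$, all $x,x'\in F$ with $\ip gx,\ip g{x'}>h_F(g)-\gamma\rho$ satisfy $\|x-x'\|_U\le\nu\rho$.
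\end{lemma}

To see how it is used, suppose that several consecutive rounds accept few policies. Then, for a typical reward $g$, the best response in each round lies near a policy accepted in that round. This forces two of the best responses to differ along a direction determined by two archived policies. There are at most $M^2$ such directions, so by the lemma the two responses cannot both be near-maximizers. The Gaussian width of the remaining feasible set must then have dropped by about $\gamma\rho$. It starts at no more than $\omega\rho$.

\textbf{RBF Kernel:}
For a positive semidefinite kernel $k$ on $\gS$, choose $\phi:\gS\to\R^S$ with $\ip{\phi(s)}{\phi(s')}=k(s,s')$, and use the Euclidean norm. Then~\eqref{eq:measure} is the \emph{kernel distance}, or maximum mean discrepancy, between occupancies. The function $Hr_{\rm int}$ is a Gaussian process with covariance $k$. The RBF kernel with bandwidth $\sigma$ is $k(s,s')=\exp(-|s-s'|^2/2\sigma^2)$. The RBF score of~\cite{fu} is proportional to the cross term of the squared kernel distance. We use the distance itself because the comparison with PBT requires the triangle inequality.

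\begin{corollary}\label{cor:kernel}
For every kernel distance, mode A attains diversity $(\frac12-\epsilon)\delta$ and the rewards of Thm.~\ref{thm:upper}(ii) in $\tO(M/N+\omega)$ expected rounds, where $\omega\le2\sqrt S$. For the RBF kernel on states in a ball of radius $r$ in $\R^d$,
\[
\omega=O\Big(\delta^{-1}\sqrt{d\log(2+r/\sigma)}\Big).
\]
Here $\tO$ hides only powers of $1/\epsilon$, $\log M$, $\log(2/\eta)$ and $\log(4R/\delta)$.
\end{corollary}

\textbf{Wasserstein Distance:}
For a metric $\mathsf d$ on $\gS$, the Wasserstein distance is $\sup_f\sum_sf(s)(q_\pi(s)-q_{\pi'}(s))$, taken over $1$-Lipschitz functions $f$. It is a norm of $q_\pi-q_{\pi'}$. We draw $g$ in the coordinates given by John's ellipsoid for this norm.

\begin{corollary}\label{cor:wd}
For the Wasserstein distance over any metric on $S$ states, PITR attains the rewards of Thm.~\ref{thm:upper}(ii) with diversity $(\frac14-\epsilon)\delta$ in $\tO(M/N+\sqrt S)$ expected rounds, and with diversity $(\frac12-\epsilon)\delta$ in $\tO(M/N+S)$ expected rounds. Here $\tO$ also hides powers of $\log S$.
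\end{corollary}

Both corollaries are proved in App.~\ref{app:cor}.

\textbf{Optimality:}
Suppose that $M$ is a sufficiently large fixed power of $S$, that $N\ge M$, and that $N$, $1/\eta$ and $R/\delta$ are polynomial in $S$. By Thm.~\ref{thm:lower}, the $\sqrt S$ bounds above are then optimal up to logarithmic factors. In this regime the worst-case number of rounds is $\widetilde\Theta(\sqrt S)$ for every fixed fraction of $\delta$ below $1/2$ with kernel distances, and below $1/4$ with the Wasserstein distance.

\section{Conclusion}

The $M$ sequential runs of ITR are not needed to compete with PBT. Independent workers with Gaussian intrinsic rewards give a nearly linear speedup, down to a number of rounds set by the geometry of the diversity measure. In the worst case that number is about the square root of the number of states, and no algorithm in our model can do substantially better.

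\textbf{Limitations:}
First, our results count solver calls. They do not bound the cost of one call, which is a nonconvex problem, and they assume that constraints and distances are evaluated exactly. Second, our jobs have two convex constraints that a plain ITR step lacks. Third, the constants are not optimized, and the power of $S$ required of $M$ in the lower bound is large. We report no experiments.

\textbf{Future Directions:}
For the Wasserstein distance and fractions of $\delta$ between $1/4$ and $1/2$, our bounds leave a gap between $\sqrt S$ and $S$ rounds. It is also open whether the factor $\sqrt d$ for the RBF kernel is necessary at constant $\delta$, and how many rounds small populations need.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two standard tools. The first is Gaussian concentration: if $f$ is $L$-Lipschitz, then $\Pr(f(g)-\E f(g)\ge t)\le e^{-t^2/2L^2}$. The second is the tail form of Talagrand's majorizing measure theorem.

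\begin{lemma}[\cite{liaw}, Theorem 4.1 of the arXiv version]\label{lem:mm}
Let $(Z_v)_{v\in V}$ be a continuous process on a bounded subset $V$ of a Euclidean space. Suppose that $\Pr(|Z_v-Z_{v'}|\ge t)\le2\exp(-t^2/(2L^2|v-v'|^2))$ for all $v\neq v'$ and $t>0$. For every $u\ge0$, with probability at least $1-e^{-u^2}$,
\[
\sup_{v,v'\in V}|Z_v-Z_{v'}|\le C_0L\,\big(w(V)+u\operatorname{diam}V\big),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\textbf{The hidden set.}
Put
\[
\ell=\ln(nMN),\qquad r=\alpha/13,\qquad\Delta=C_1\sqrt{\ell/n},\qquad C_1=\max\{5,32C_0\}.
\]
The hypothesis on $T\ge1$ gives $n\ge\ell/c^2$. By taking $c$ small, we may therefore assume
\[
(2T+1)\Delta\le r,\qquad n\ge1000\,\ell,\qquad\ell\ge5,\qquad T\le n.
\]
The hypothesis on $M$ gives $T<M$.

Draw $c_1,\dots,c_M$ from $\mathcal N(0,I_n/n)$. For $i\le T$, draw $b_i$ uniformly from $[(2i-1)\Delta,2i\Delta]$. All these draws are independent. For $i>T$, let $b_i=(2T+1)\Delta$. Then $\Delta\le b_i\le r$ for every $i$, and
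\begin{equation}\label{eq:stagger}
b_i\ge b_{t+1}+\Delta\qquad\text{whenever }0\le t<T\text{ and }i>t+1.
\end{equation}
For $0\le t\le M$, define
\[
K_t=\Big\{x\in\R^n:\ \Big|x-\sum_{i\le t}\mu_ic_i\Big|+\sum_{i\le t}\mu_ib_i\le r\ \text{ for some }\mu\in\R^t_{\ge0}\text{ with }\|\mu\|_1\le1\Big\}.
\]
This is the convex hull of the Euclidean ball of radius $r$ about $0$ and the balls of radius $r-b_i$ about $c_i$ for $i\le t$. The sets $K_t$ are compact and increasing. For a unit vector $u$,
\begin{equation}\label{eq:support}
h_{K_t}(u)=r+\max\Big\{0,\ \max_{i\le t}\big(\ip u{c_i}-b_i\big)\Big\}.
\end{equation}

\textbf{The MDP.}
Let $\gA=\{a\in\R^n:|a|\le3\}$. For $x\in\gA$, define a distribution $P_x$ on states by
\[
P_x(2j-1)=\frac{1-x_j/3}{2n},\qquad P_x(2j)=\frac{1+x_j/3}{2n},\qquad j=1,\dots,n.
\]
The first state is $0$. After action $a$, the second state has law $P_a$ if $a\in K_M$, and law $P_0$ otherwise. All rewards are zero.

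A policy has occupancy $\frac12\mathbf 1_0+\frac12P_x$, where $x=\E[a\,\mathbf 1\{a\in K_M\}]$ and $a$ is its first action. The attainable vectors $x$ form the set $K_M\cap\gA$. A feasibility job thus amounts to a closed set $Q\subseteq\gA$, and it is feasible exactly when $Q$ meets $K_M$. Our solver finds the least $t$ for which $Q$ meets $K_t$. It returns the policy that always plays the lexicographically smallest point of $Q\cap K_t$.

If two policies have vectors differing by $v$, their occupancies differ by $-v_j/(12n)$ at state $2j-1$ and by $v_j/(12n)$ at state $2j$. Their Wasserstein distance is $\|v\|_1/(12n)$, and in this case we set $\delta=1/(12\sqrt n)$. The RBF Gram matrix has unit diagonal and off-diagonal row sums at most $2\sum_{j\ge1}e^{-2j^2}<1/2$, so its eigenvalues lie in $[1/2,3/2]$. The kernel distance therefore lies between $|v|/(12n)$ and $\sqrt3|v|/(12n)$, and in this case we set $\delta=1/(12n)$. In both cases,
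\begin{equation}\label{eq:compare}
\|v\|_1/\sqrt n\le D/\delta\le2|v|.
\end{equation}

Let $\mathcal E$ be the event that $|c_i|\le2$ for all $i$ and $\|c_i-c_j\|_1\ge\sqrt n$ for all $i\ne j$. We have $\E|c_i|\le1$ and $\E\|c_i-c_j\|_1/\sqrt n=2/\sqrt\pi>1.128$. Gaussian concentration gives $\Pr(\mathcal E^c)\le M^2e^{-n/250}\le e^{-\ell}$. On $\mathcal E$, the actions $c_1,\dots,c_M$ lie in $K_M\cap\gA$, and by~\eqref{eq:compare} they give a feasible solution of~\eqref{eq:pbt}.

We next show that a job which is feasible at all can almost always be answered using just one new center.

\begin{lemma}\label{lem:reveal}
Let $0\le t<T$, and let the closed set $Q\subseteq\gA$ be determined by $(c_i,b_i)_{i\le t}$. Then
\[
\Pr\big(\mathcal E,\ Q\cap K_M\ne\emptyset,\ Q\cap K_{t+1}=\emptyset\big)\le e^{-3\ell}.
\]
\end{lemma}

\begin{proof}
Condition on $(c_i,b_i)_{i\le t}$. We may assume that $Q$ is nonempty and disjoint from $K_t$. For $y\in\R^n$, define
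\[
f(y)=\inf\ \frac1\lambda\Big(\Big|x-\sum_{i\le t}\mu_ic_i-\lambda y\Big|+\sum_{i\le t}\mu_ib_i-r\Big),
\]
where the infimum is over $x\in Q$, $\mu\in\R^t_{\ge0}$ and $\lambda>0$ with $\|\mu\|_1+\lambda\le1$. Each function in the infimum is $1$-Lipschitz in $y$. Each is at least $-|y|$, because $x\notin K_t$. Hence $f$ is finite and $1$-Lipschitz.

Let $V$ be the set of nonnegative Euclidean unit vectors $v=(v_{t+1},\dots,v_M)$, and let $v^0=(1,0,\dots,0)$. Write $Gv=\sum_{i>t}v_ic_i$ and $Z_v=f(Gv)$.

\emph{Step 1: the two events in terms of $Z$.}
If $f(c_{t+1})<-b_{t+1}$, the definition of $f$ supplies a point of $Q\cap K_{t+1}$. Therefore
\begin{equation}\label{eq:miss}
Q\cap K_{t+1}=\emptyset\quad\Longrightarrow\quad Z_{v^0}\ge-b_{t+1}.
\end{equation}
Now suppose that $x\in Q\cap K_M$, with coefficient vector $\mu\in\R^M_{\ge0}$. Its tail $(\mu_i)_{i>t}$ is nonzero, so it equals $\lambda v$ for some $v\in V$ and $0<\lambda\le\sum_{i>t}\mu_i$. Using these values in the infimum gives $Z_v\le-\sum_{i>t}b_iv_i$.

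Put $s=\sum_{i>t+1}v_i$. Since $\|v\|_1\ge1$, we have $\|v-v^0\|_1=1-v_{t+1}+s\le2s$. By~\eqref{eq:stagger}, we also have $\sum_{i>t}b_iv_i\ge b_{t+1}+\Delta s$. Therefore
\begin{equation}\label{eq:hit}
Q\cap K_M\ne\emptyset\quad\Longrightarrow\quad Z_v\le-b_{t+1}-\tfrac\Delta2\|v-v^0\|_1\ \text{ for some }v\in V.
\end{equation}

\emph{Step 2: increments of $Z$.}
We use a symmetry argument of Schechtman~\cite{schechtman}. For unit vectors $v\ne v'$, the Gaussian vectors $X=G(v+v')/2$ and $X'=G(v-v')/2$ are independent. Given $X$, the difference $Z_v-Z_{v'}=f(X+X')-f(X-X')$ is an odd, $2$-Lipschitz function of $X'\sim\mathcal N(0,|v-v'|^2I_n/(4n))$. Gaussian concentration gives the hypothesis of Lemma~\ref{lem:mm} with $L=1/\sqrt n$.

For $a>0$, the set $V_a=\{v\in V:\|v-v^0\|_1\le a\}$ has diameter at most $2a$ and width at most $a\sqrt{2\ln(2M)}\le a\sqrt{2\ell}$. Apply Lemma~\ref{lem:mm} with $u^2=10\ell$. With probability at least $1-e^{-10\ell}$,
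\[
\sup_{v\in V_a}|Z_v-Z_{v^0}|\le8C_0a\sqrt{\ell/n}\le\Delta a/4.
\]
Let $\zeta=\Delta e^{-10\ell}$. Use this bound for $a=2\zeta,4\zeta,\dots$, stopping once $a\ge2\sqrt M$, at which point $V_a=V$. There are at most $17\ell$ such values. Outside an event of probability $17\ell e^{-10\ell}$, we obtain
\[
|Z_v-Z_{v^0}|\le\tfrac\Delta2\|v-v^0\|_1\qquad\text{whenever }\|v-v^0\|_1>\zeta.
\]
If $\|v-v^0\|_1\le\zeta$ and $\mathcal E$ holds, then $|Z_v-Z_{v^0}|\le|G(v-v^0)|\le2\zeta$.

\emph{Step 3: the random offset.}
Combine these bounds with~\eqref{eq:miss} and~\eqref{eq:hit}. Outside the exceptional event of Step 2, the event in the lemma forces $Z_{v^0}+b_{t+1}\in[0,2\zeta]$. The variable $b_{t+1}$ is independent of $Z_{v^0}$ and uniform on an interval of length $\Delta$, so this has probability at most $2e^{-10\ell}$. The total is at most $(17\ell+2)e^{-10\ell}\le e^{-3\ell}$.
\end{proof}

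\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the random choices of the algorithm. Consider a \emph{truncated run}, in which the solver in round $t$ examines only $K_0,\dots,K_t$ and reports infeasibility if the job misses all of them. In this run, the jobs of round $t+1$ are determined by $(c_i,b_i)_{i\le t}$, and the outputs are determined by $(c_i,b_i)_{i\le T}$. By Lemma~\ref{lem:reveal}, the probability that $\mathcal E$ holds and the true run differs from the truncated run is at most $NTe^{-3\ell}\le e^{-2\ell}$.

Next we show that the outputs of the truncated run rarely play undiscovered actions. Condition on $(c_i,b_i)_{i\le T}$ and fix $a\notin K_T$. Choose a unit vector $u$ with $\ip ua>h_{K_T}(u)$. By~\eqref{eq:support}, $a\in K_M$ requires $\ip u{c_i}>b_i\ge\Delta$ for some $i>T$. This has probability at most $Me^{-n\Delta^2/2}\le e^{-10\ell}$. Apply Fubini's theorem and Markov's inequality to each output policy. Except with probability $3Me^{-10\ell}/r\le e^{-9\ell}$, every output takes its first action in $K_M\setminus K_T$ with probability at most $r/3$.

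The three failure probabilities sum to less than $0.1$. Suppose that none of the failures occurs. Then (i) holds. The set $K_T$ is convex and contains $0$, and actions have length at most $3$. So the vector $x$ of each output is within Euclidean distance $r$ of $K_T$, and hence within $2r$ of $\conv\{0,c_1,\dots,c_T\}$.

We finish with Maurey's sampling argument. Let $m=\lceil4/r^2\rceil\le677/\alpha^2$. A point of this convex hull is the mean of a distribution on $T+1$ vectors of length at most $2$. The average of $m$ independent samples has mean squared error at most $4/m\le r^2$. Thus every output is within $3r$ of one of at most $(T+1)^m<M$ averages. Two outputs share an average, and by~\eqref{eq:compare} their distance is at most $12r\delta<\alpha\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first prove the isolation lemma.

\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
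By translating and scaling, assume $z=0$ and $\rho=1$. It suffices to treat finite $F$. To see this, take increasing finite sets $F_j$ whose union is dense in $F$. A violation of the conclusion is given by strict inequalities, and $h_{F_j}\le h_F$. So a vector $g$ that violates it for $F$ also violates it for all large $j$, and Fatou's lemma applies.

\emph{Step 1: a convex function whose subgradients have small width.}
Let $C=16\beta/\nu$ and
\[
\Psi(x)=\min_{a\in\R^n}\ \psi(a)+C\|x-a\|_U.
\]
Let $a_x$ be the minimizer. Comparing with $a=x$ gives $\Psi(x)\le\psi(x)\le2\beta$ for $x\in F$. Since $\psi\ge0$,
\begin{equation}\label{eq:residual}
\|x-a_x\|_U\le\nu/8\qquad(x\in F).
\end{equation}
By optimality of $a_x$, some $p_x\in\partial\psi(a_x)$ is also a subgradient of $C\|\cdot\|_U$ at $x-a_x$. In particular, $p_x\in C\conv U$ and $|p_x|\le C$. Adding the two subgradient inequalities and using~\eqref{eq:beta}, we get
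\begin{equation}\label{eq:bregman}
\Psi(x')-\Psi(x)-\ip{p_x}{x'-x}\ge\tfrac12\|a_{x'}-a_x\|^2.
\end{equation}

\emph{Step 2: an injective shift.}
Let $\lambda=1/(2C\kappa)$. For $x\in F$, let $V_x$ be the set of $g$ for which $x$ is the unique maximizer of $\ip g\cdot+\lambda\Psi(\cdot)$ on $F$. These sets partition $\R^n$ up to a null set. If $g\in V_x$ and $g'=g+\lambda p_x$, then~\eqref{eq:bregman} gives, for every $x'\in F\setminus\{x\}$,
\begin{equation}\label{eq:margin}
\ip{g'}{x-x'}>\lambda\big(\Psi(x')-\Psi(x)\big)+\lambda\ip{p_x}{x-x'}\ge\tfrac\lambda2\|a_{x'}-a_x\|^2.
\end{equation}
So $x$ is the unique maximizer of $\ip{g'}\cdot$ on $F$. It follows that the translates $V_x+\lambda p_x$ are pairwise disjoint.

Let $\Omega$ be their union, and write $p(g)=p_x$ for $g\in V_x$. A change of variables on each piece, followed by Jensen's inequality, gives
\[
\Pr(g\in\Omega)=\E\exp\Big(-\lambda\ip g{p(g)}-\tfrac{\lambda^2}2|p(g)|^2\Big)
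\ge\exp\Big(-\lambda Cw(U)-\tfrac{\lambda^2C^2}2\Big)\ge e^{-5/8}>\tfrac12.
\]

\emph{Step 3: the margin on $\Omega$.}
Let $g'\in V_x+\lambda p_x$, and suppose that $x'\in F$ has $\|x'-x\|_U>\nu/2$. By~\eqref{eq:residual},
\[
\|a_{x'}-a_x\|\ge\|a_{x'}-a_x\|_U>\nu/4.
\]
Then~\eqref{eq:margin} gives $h_F(g')-\ip{g'}{x'}>\lambda\nu^2/32=\gamma$. Thus every point with value above $h_F(g')-\gamma$ is within $\nu/2$ of $x$ in $\|\cdot\|_U$. The triangle inequality finishes the proof.
\end{proof}

We now choose the tests. Let $Y$ be a set of at most $M$ points. In modes A and B, choose for each ordered pair of distinct $y,y'\in Y$ a vector $u_{y,y'}=-u_{y',y}$ with
\[
\|u_{y,y'}\|_*=1,\qquad\ip{u_{y,y'}}{y-y'}=\|y-y'\|.
\]
Let $U(Y)$ consist of these vectors and $0$. It has at most $M^2$ elements, so its width is at most $2\sqrt{\ln M}$. In mode C, let $U(Y)$ be the whole dual unit ball, whose width is $\E\|g\|\le\sqrt n$. In every mode, $w(U(Y))\le\kappa$. From now on, $\nu$ and $\gamma$ are as in~\eqref{eq:gamma}, and $m=\lceil2/\epsilon\rceil+1$.

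\begin{lemma}\label{lem:ladder}
Let $x_1,\dots,x_m\in\B(z,2\rho)$ and $y_1,\dots,y_m\in Y$. Suppose that $\|x_j-y_j\|<\theta\rho$ for all $j$, and that
\[
\|x_{j+1}-y_j\|\ge\rho,\qquad\|y_{j+1}-y_j\|\ge\rho\qquad\text{for all }j<m.
\]
Then $\|x_{j+1}-x_j\|_{U(Y)}>\nu\rho$ for some $j<m$.
\end{lemma}

\begin{proof}
Scale so that $\rho=1$. In mode C, $\|x_2-x_1\|>1-\theta=\epsilon$. In mode B, $\ip{u_{y_2,y_1}}{x_2-x_1}>1-2\theta=\epsilon$.

In mode A, expanding the squares gives
\[
2\ip{x_{j+1}-x_j}{y_m-y_j}=\big(|x_{j+1}-y_j|^2-|x_j-y_j|^2\big)-\big(|x_{j+1}-y_m|^2-|x_j-y_m|^2\big).
\]
The first bracket is at least $1-(1-\epsilon)^2\ge\epsilon$. Summed over $j<m$, the second brackets telescope to $|x_m-y_m|^2-|x_1-y_m|^2<1$. The left sides therefore sum to more than $(m-1)\epsilon-1\ge(m-1)\epsilon/2$. So $\ip{x_{j+1}-x_j}{y_m-y_j}>\epsilon/4$ for some $j$. All the $y_j$ lie in $\B(z,3)$, so $|y_m-y_j|\le6$. Since $u_{y_m,y_j}=(y_m-y_j)/|y_m-y_j|$, we get $\|x_{j+1}-x_j\|_{U(Y)}>\epsilon/24$.
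\end{proof}

These two lemmas bound the length of a phase.

\begin{lemma}\label{lem:phase}
For any initial archive, the expected number of rounds in a phase is at most
\[
m\Big[\Big(\frac{4\omega}\gamma+1\Big)\big(\lceil\log_2M\rceil+1\big)+\frac{8M}N\Big].
\]
\end{lemma}

\begin{proof}
Number the rounds of the phase $1,\dots,T$. Let $(Y_t,A_t)$ be the archive and the set of active anchors at the start of round $t$. Let $F_{z,t}$ be the set of feature vectors of the policies feasible for~\eqref{eq:job} with anchor $z$ and archive $Y_t$. These sets shrink as $t$ grows, and $0\le w(F_{z,t})\le\omega\rho$. Let $o_t(z,g)$ be the feature vector that the solver would return for $(z,g)$ in round $t$, or $\bot$ if $F_{z,t}$ is empty.

Say that $(z,g)$ is \emph{useful in round $t$ for $(Y,A)$} in either of two cases:
\begin{itemize}
\item $o_t(z,g)=\bot$ and $z\in A$;
\item $o_t(z,g)\ne\bot$ and its distance from $Y$ is at least $\theta\rho$.
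\end{itemize}
A scanned job changes the current pair $(Y,A)$ exactly when it is useful for that pair. This happens at most $2M$ times in the phase. The first job of every round is useful, so $T\le2M$.

\emph{Step 1: few jobs remain useful after their round.}
For $t<T$, let $p_t$ be the probability that a fresh pair $(z,g)$, with $z$ uniform in $A_t$, is useful in round $t$ for $(Y_{t+1},A_{t+1})$. Let $p_{t,i}$ be the conditional probability that job $i$ of round $t$ is useful when scanned, given all previously scanned jobs. Given $(Y_t,A_t)$, the jobs of the round are independent and identically distributed. During the scan, $Y$ only grows and $A$ only shrinks. Hence $p_{t,i}\ge p_t$ for all $i\le N$ and $t<T$. The expected sum of the $p_{t,i}$ over all scanned jobs equals the expected number of useful jobs. Therefore
\begin{equation}\label{eq:useful}
\E\sum_{t<T}p_t\le\frac{2M}N.
\end{equation}

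\emph{Step 2: the width drops when few jobs remain useful.}
Fix the entire run of the phase, and let $U=U(Y_T)$. The pair $(z,g)$ used below is drawn only for the analysis and is independent of the run. In particular, $U$ and all the sets $F_{z,t}$ are fixed when we apply Lemma~\ref{lem:isolation}.

Split the rounds into at most $\lceil\log_2M\rceil+1$ intervals according to the value of $\lceil\log_2|A_t|\rceil$. Consider one interval $[t_0,t_1]$ and let $A=A_{t_1}$. Throughout the interval, $A\subseteq A_t$ and $|A|>|A_t|/2$.

Take a block of $m$ consecutive rounds $t,\dots,t+m-1$ inside $[t_0,t_1-1]$. Draw $z$ uniformly from $A$ and draw $g$ independently. Call $(z,g)$ \emph{good} if
\begin{enumerate}
\item[(a)] in no round $t'$ of the block is it useful for $(Y_{t'+1},A_{t'+1})$, and
\item[(b)] $g$ satisfies the conclusion of Lemma~\ref{lem:isolation} for $F_{z,t}$ and $U$, a condition that is vacuous if $F_{z,t}$ is empty.
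\end{enumerate}
The probability of a good pair is at least $\frac12-2\sum_{t'=t}^{t+m-1}p_{t'}$.

Let $(z,g)$ be good. The anchor $z$ is still active after the block, so (a) shows that $x_j=o_{t+j-1}(z,g)\ne\bot$ for $j=1,\dots,m$. It also gives $y_j\in Y_{t+j}$ with $\|x_j-y_j\|<\theta\rho$. The point $x_j$ is at distance at least $\rho$ from $Y_{t+j-1}$, so $y_j$ was accepted in round $t+j-1$. For $j<m$, both $x_{j+1}$ and $y_{j+1}$ are feasible for jobs of round $t+j$. They are therefore at distance at least $\rho$ from $y_j$.

By Lemma~\ref{lem:ladder}, two of the points $x_j\in F_{z,t}$ differ by more than $\nu\rho$ in $\|\cdot\|_U$. By (b), some $x_j$ must then satisfy $\ip g{x_j}\le h_{F_{z,t}}(g)-\gamma\rho$. The solver has tolerance $\gamma\rho/2$, so
\[
h_{F_{z,t+m-1}}(g)\le h_{F_{z,t+j-1}}(g)\le\ip g{x_j}+\frac{\gamma\rho}2\le h_{F_{z,t}}(g)-\frac{\gamma\rho}2.
\]
For pairs that are not good, the support function still cannot increase. If $F_{z,t+m-1}$ is empty, then no pair with this $z$ is good, and the width cannot increase either. Averaging over $(z,g)$ gives
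\[
\frac1{|A|}\sum_{z\in A}\big(w(F_{z,t})-w(F_{z,t+m-1})\big)\ge\frac{\gamma\rho}2\Big(\frac12-2\sum_{t'=t}^{t+m-1}p_{t'}\Big).
\]

\emph{Step 3: summing the drops.}
The range $[t_0,t_1-1]$ contains $B=\lfloor(t_1-t_0)/m\rfloor$ disjoint blocks. Over these blocks, the left sides sum to at most $\omega\rho$. Hence
\[
B\le\frac{4\omega}\gamma+4\sum_{t_0\le t<t_1}p_t.
\]
The interval has at most $m(B+1)$ rounds. Sum over the intervals, take expectations, and apply~\eqref{eq:useful}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_l=\frac\eta2(1-\epsilon)^{-l}$ for $l=0,\dots,L$, where $L=\lceil\epsilon^{-1}\ln(2/\eta)\rceil$. Then $e_L\ge1$. Level $l$ of the algorithm uses the floor $\tau_l=J(\pi_1)-e_l$ and the radii $2^{i-1}\delta$ for $i=\lceil\log_2(R/\delta)\rceil,\dots,0$. There are $O(\epsilon^{-1}\log(2/\eta)\log(4R/\delta))$ phases. Lemma~\ref{lem:phase} and~\eqref{eq:gamma} give the bound on the rounds.

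\emph{Covering.}
We claim that when a phase with floor $\tau_l$ and radius $\rho$ runs out of active anchors, every policy with return at least $\tau_l$ is at distance less than $\rho$ from the archive. At the start of the phase, such a policy is within $2\rho$ of some anchor. This holds for the first radius because $2\rho\ge R$, and for later radii by induction. That anchor was deactivated by an infeasible job, so the policy violates one of the diversity constraints in~\eqref{eq:job}. This proves the claim. In particular, if level $l$ is completed, every policy with return at least $\tau_l$ is at distance less than $\delta/2$ from the archive.

\emph{Rewards.}
Let $\pi_1,\pi_2,\dots$ be the archive in order of acceptance. Fix $i\le M$, and let $l$ be the least level with $\tau_l\le J(\pi_i^\star)$. It exists because $\tau_L\le0$.

If level $l$ is completed, each of $\pi_1^\star,\dots,\pi_i^\star$ is at distance less than $\delta/2$ from an archived policy. As in~\cite{fu}, the triangle inequality shows that these archived policies are distinct. So the archive has at least $i$ members by the end of level $l$. If the algorithm stops before completing level $l$, it already has $M$ members. In both cases $\pi_i$ exists and $J(\pi_i)\ge\tau_l$. The case $i=M$ shows that PITR always produces an output.

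The output $\hat\pi_i=(1-\epsilon)\pi_i+\epsilon\pi_1$ satisfies $J(\hat\pi_i)\ge J(\pi_1)-(1-\epsilon)e_l$. If $l=0$, this bound is at least $J^\star-\eta$. If $l\ge1$, it equals $\tau_{l-1}$, which exceeds $J(\pi_i^\star)$ by the choice of $l$. This proves (ii).

\emph{Diversity.}
Each accepted policy is at distance at least $\theta\delta/2$ from all earlier ones. Mixing with $\pi_1$ multiplies all pairwise distances by $1-\epsilon$. This proves (i).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:kernel} and~\ref{cor:wd}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
The norm is Euclidean on $\R^S$, so $\beta=1$ and $\omega\le2\sqrt S$. Since $K\subseteq\conv\phi(\gS)$, we also have $\omega\le\max\{1,2w(\phi(\gS))/\delta\}$.

For the RBF kernel, $|\phi(s)-\phi(s')|\le\min\{\sqrt2,|s-s'|/\sigma\}$. Thus $\phi(\gS)$ has diameter at most $\sqrt2$ and can be covered by $(1+2r/(\sigma u))^d$ balls of radius $u$. Dudley's entropy bound~\cite[Section 8.1]{vershynin} gives
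\[
w(\phi(\gS))=O\Big(\int_0^{\sqrt2}\sqrt{d\ln\big(1+2r/(\sigma u)\big)}\,du\Big)=O\Big(\sqrt{d\log(2+r/\sigma)}\Big).
\]
Feasibility of~\eqref{eq:pbt} implies $\delta\le\sqrt2$, so the stated bound on $\omega$ follows. Now apply Thm.~\ref{thm:upper} in mode A.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wd}]
Work in the space of vectors on $\gS$ with zero sum, which has dimension $n=S-1$. Take $\phi(s)=\mathbf 1_s-\mathbf 1_{s_0}$ for a fixed state $s_0$. By duality, the unit ball of the Wasserstein norm is the convex hull of the at most $S^2$ vectors $(\mathbf 1_s-\mathbf 1_{s'})/\mathsf d(s,s')$.

\emph{Local width.}
By John's theorem~\cite{john}, there are coordinates in which $\|x\|\le|x|\le\sqrt n\|x\|$. In these coordinates the unit ball has width at most $2\sqrt{n\ln S}$. Hence $\omega\le4\sqrt{S\ln S}$.

\emph{Convexity constant.}
We use the standard embedding of transport distances into $\ell_1$ through trees, which goes back to~\cite{charikar}. By~\cite{frt}, there is a random weighted tree $\mathcal T$ containing $\gS$ such that
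\[
\mathsf d\le\mathsf d_{\mathcal T},\qquad\E\,\mathsf d_{\mathcal T}\le O(\log S)\,\mathsf d
\]
on all pairs of states. By Carath\'eodory's theorem we may assume that $\mathcal T$ takes at most $S^2$ values. After removing the vertices outside $\gS$ of degree at most two, each tree has at most $2S$ edges.

The Wasserstein norm of a tree is $\|x\|_{\mathcal T}=\sum_e\mathrm{len}(e)\,|\sum_{s\in\gS_e}x(s)|$, where $\gS_e$ is the set of states on one side of the edge $e$. So $\E\|x\|_{\mathcal T}=\|\Lambda x\|_1$ for a linear map $\Lambda$ into $\R^{n'}$, where $n'=2S^3$. Moreover,
\[
\|x\|\le\|\Lambda x\|_1\le O(\log S)\|x\|.
\]
The first inequality follows from $\mathsf d\le\mathsf d_{\mathcal T}$. The second holds on the vectors that generate the unit ball, and hence everywhere.

Let $p=1+1/\ln n'\in(1,2]$. Then $\|v\|_1/e\le\|v\|_p\le\|v\|_1$ on $\R^{n'}$. The function $\frac12\|v\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$~\cite{bcl}. Therefore
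\[
\psi(x)=\tfrac12e^2(\ln n')\,\|\Lambda x\|_p^2
\]
satisfies~\eqref{eq:beta} with $\beta=O(\log^3S)$. Modes B and C of Thm.~\ref{thm:upper} give the two claims.
\end{proof}

\section{Pseudocode of PITR}\label{app:code}

\begin{algorithm}[H]
\caption{PITR}
\begin{algorithmic}[1]
\REQUIRE population size $M$, workers $N$, threshold $\delta$, diameter bound $R$, accuracies $\epsilon,\eta$, and the values $\theta,\gamma$ of the chosen mode
\STATE $\pi_1\gets$ a policy maximizing $J$ to tolerance $\eta/2$; \ $Y\gets\{\pi_1\}$
\FOR{$l=0,\dots,\lceil\epsilon^{-1}\ln(2/\eta)\rceil$}
  \STATE $\tau\gets J(\pi_1)-\frac\eta2(1-\epsilon)^{-l}$
  \FOR{$i=\lceil\log_2(R/\delta)\rceil,\dots,0$}
    \STATE $\rho\gets2^{i-1}\delta$; \ $A\gets Y$ \hfill // start a phase
    \WHILE{$A\ne\emptyset$}
      \STATE Draw independent pairs $(z_j,g_j)$, $j\le N$, with $z_j$ uniform in $A$ and $g_j\sim\mathcal N(0,I_n)$
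      \STATE Solve the $N$ jobs~\eqref{eq:job} in parallel to tolerance $\gamma\rho/2$ \hfill // one round
      \FOR{$j=1,\dots,N$}
        \IF{job $j$ is infeasible}
          \STATE $A\gets A\setminus\{z_j\}$
        \ELSIF{its policy $\pi$ has $D(\pi,\pi')\ge\theta\rho$ for all $\pi'\in Y$}
          \STATE Append $\pi$ to $Y$
          \STATE \textbf{if} $|Y|=M$ \textbf{then return} the mixtures $(1-\epsilon)\pi'+\epsilon\pi_1$ for $\pi'\in Y$, in order
        \ENDIF
      \ENDFOR
    \ENDWHILE
  \ENDFOR
\ENDFOR
\STATE Report that Problem~\eqref{eq:pbt} is infeasible
\end{algorithmic}
\end{algorithm}

\end{document}
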